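# The Cost of Repairing Paraproofs in a Defeasible Erotetic Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who reasons by cases may pass through a case in which its inference is defeated, even though the inference it finally draws is not. In Millson's calculus for zetetic agents, such a derivation is a *paraproof*. We ask when a paraproof of an undefeated sequent can be replaced by a proof, and at what cost. For declarative sequents one cut always suffices, and provability with cut is DP-complete. Without cut, the problem is EXPTIME-complete as soon as the axioms for one atom carry a fixed, nontrivial defeater. If no axiom carries a defeater, it is still EXPTIME-complete for inferences between two fixed binary questions. In both settings cut is inadmissible, and a paraproof with $O(k)$ lines, only one of them defeated, may be repairable only by a proof tree with at least $2^{2^k}$ lines. A doubly exponential upper bound also holds. These results use the contraction implicit in set-based sequents. Without it, the two cut-free problems are PSPACE-complete.

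## 1. Inquiry, Cases, and Defeat

A rational inquirer should not draw a default conclusion when it knows that an exception obtains, and it should not pursue a question whose answer it already has. Both norms become delicate under supposition. An agent that divides a problem into cases has more information within each case than it has outright, and the extra information may trigger an exception or answer a question. The agent may then be entitled to every step of its argument except one taken inside a case. Could it have argued differently and avoided that step?

The calculus $\mathsf{SC}^?$ of Millson (2020) makes this question precise. Its sequents carry sets of defeaters, which enter at the axioms and at the rules for questions. A derivation is a proof if none of its sequents is defeated, and a paraproof otherwise. The rules for questions are meant to represent evocation and strong regular erotetic implication, two relations of Inferential Erotetic Logic (Wiśniewski, 1995). By a *repair* of a paraproof we mean a proof of the same end-sequent.

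The distinction between proofs and paraproofs comes from Piazza and Pulcini (2017), who prove cut-elimination for a controlled version of classical logic. Millson (2019) adapts it to questions. His earlier calculus records discharged suppositions in *background sets*, so that a cut-free declarative derivation of an undefeated sequent is automatically a proof (his Lemma 3). More recently, Piazza and Sabatini (2025) have shown that non-analytic cuts are admissible in controlled calculi for defaults and norms. The problem of repair arises in $\mathsf{SC}^?$ because it discards background sets while continuing to check every line for defeat.

Millson (2020) shows that $\mathsf{SC}^?$ is decidable, and we know of no earlier determination of its complexity. He also states that derivable undefeated declarative sequents are provable (Lemma 3), that provable question-to-question sequents correspond to strong regular erotetic implications (Theorem 2), and that cut is admissible. These three statements need revision. The argument for Lemma 3 erases the defeaters of the axioms. It is correct if axioms may always be used without defeaters, but not if each atom has a fixed defeater set, as in his Definition 6. We treat both readings, and we rely on none of the three statements.

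We find that repair is easy with cut and very hard without it. One cut repairs any paraproof of an undefeated declarative sequent (Theorem 1). Without cut, deciding whether a repair exists is EXPTIME-complete on either reading of the axioms (Theorem 4). On the reading without axiom defeaters, the hardness comes entirely from the prohibition on asking answered questions. The smallest repair can be doubly exponential (Theorem 5), whereas every valid sequent of classical propositional logic has a singly exponential cut-free proof.

The closest precedents lie in proof complexity. Berkholz (2012) shows that deciding whether a formula has a resolution refutation of a given width is EXPTIME-complete, and PSPACE-complete for regular resolution. Razborov (2016) shows that a width bound can force tree-like refutations to be doubly exponential. There the restriction on lines is a numerical bound. Here a line may contain any number of formulas, and the restriction is only that it not entail a member of a fixed list of defeaters. Our reduction is direct and uses neither result.

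We recall the calculus in §2 and give two methods of repair in §3. In §4 we encode alternating computations as sequents, and in §5 we prove the main results. An example (§6) and some open questions (§7) follow.

## 2. Proofs and Paraproofs

Declarative formulas, or *d-wffs*, are built from infinitely many atoms by $\neg,\wedge,\vee$. A *question* is an expression $Q={?}\{A_1,\dots,A_m\}$, where $m\ge2$ and the $A_i$ are distinct d-wffs, its *answers*. We put
$$dQ=\{A_1,\dots,A_m\},\qquad [Q]=\{\{A_1\},\dots,\{A_m\}\}.$$
The letters $X,Y,Z$ range over finite sets of d-wffs, and $\Gamma,\Delta$ over finite sets of formulas of either kind. The set $\mathcal E(\Gamma)$ results from replacing each question $Q\in\Gamma$ by $\bigvee dQ$. Classical entailment is written $\vDash$.

**Definition 1 (Sequents and defeat).** A *sequent* is an expression $\Gamma\vdash_{\mathbf S}\Delta$, where $\mathbf S$ is a finite set of finite sets of d-wffs, called *defeaters*. It is *defeated* if $\mathcal E(\Gamma)\vDash\bigvee Z$ for some $Z\in\mathbf S$. It is *valid* if $\mathcal E(\Gamma)\vDash\bigvee\mathcal E(\Delta)$, and *declarative* if it contains no question.

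The *order* of a sequent is the number of distinct subformulas of $\mathcal E(\Gamma)\cup\mathcal E(\Delta)$, plus the number of its questions, plus the number of its defeaters.

**Definition 2 (Assignments).** An *assignment* gives each atom $p$ a finite set $\mathcal S_p$ of defeaters, each consisting of literals other than $p$ and $\neg p$. We require these defeaters to be *nontrivial*, that is, nonempty and free of complementary pairs. The assignment is *empty* if every $\mathcal S_p$ is empty.

A defeater with a complementary pair would defeat the axiom itself, and an empty defeater would register only inconsistency. Throughout, an assignment is fixed. For complexity upper bounds we assume that $p\mapsto\mathcal S_p$ is computable in polynomial time.

The axioms are
$$p\vdash_{\mathcal S_p}p,\qquad \neg p\vdash_{\mathcal S_p}\neg p,\qquad \vdash_{\mathcal S_p}p,\neg p,\qquad p,\neg p\vdash_\emptyset .$$
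The last is called $ax_4$. We state the rules in the notation of Smullyan (1968). An $\alpha$-formula is $A\wedge B$ or $\neg(A\vee B)$, and a $\beta$-formula is $A\vee B$ or $\neg(A\wedge B)$. The components, marked by subscripts 1 and 2, are $A,B$ in the unnegated cases and $\neg A,\neg B$ in the negated ones.

| Rule | Premises | Conclusion |
|---|---|---|
| $\mathsf{LW}$ | $\Gamma\vdash_{\mathbf S}\Delta$ | $\Gamma,F\vdash_{\mathbf S}\Delta$ |
| $\mathsf{RW}$ | $\Gamma\vdash_{\mathbf S}\Delta$ | $\Gamma\vdash_{\mathbf S}F,\Delta$ |
| $\mathsf{DE}$ | $\Gamma\vdash_{\mathbf S}\Delta$ | $\Gamma\vdash_{\mathbf S\cup\mathbf T}\Delta$ |
| ${\neg\neg}{\vdash}$ | $\Gamma,A\vdash_{\mathbf S}\Delta$ | $\Gamma,\neg\neg A\vdash_{\mathbf S}\Delta$ |
| ${\vdash}{\neg\neg}$ | $\Gamma\vdash_{\mathbf S}A,\Delta$ | $\Gamma\vdash_{\mathbf S}\neg\neg A,\Delta$ |
| $\alpha{\vdash}$ | $\Gamma,\alpha_1,\alpha_2\vdash_{\mathbf S}\Delta$ | $\Gamma,\alpha\vdash_{\mathbf S}\Delta$ |
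| ${\vdash}\beta$ | $\Gamma\vdash_{\mathbf S}\beta_1,\beta_2,\Delta$ | $\Gamma\vdash_{\mathbf S}\beta,\Delta$ |
| $\beta{\vdash}$ | $\Gamma,\beta_1\vdash_{\mathbf S}\Delta$ and $\Gamma',\beta_2\vdash_{\mathbf T}\Delta'$ | $\Gamma,\Gamma',\beta\vdash_{\mathbf S\cup\mathbf T}\Delta,\Delta'$ |
| ${\vdash}\alpha$ | $\Gamma\vdash_{\mathbf S}\alpha_1,\Delta$ and $\Gamma'\vdash_{\mathbf T}\alpha_2,\Delta'$ | $\Gamma,\Gamma'\vdash_{\mathbf S\cup\mathbf T}\alpha,\Delta,\Delta'$ |

The first three rules are *structural*. Restricted to d-wffs, the axioms and these rules form $\mathsf{SC}^{\mathbf S}$. The calculus $\mathsf{SC}^?$ allows questions as side formulas and in weakening, and adds four *question rules*. In the next table each premise has its own side formulas and defeater set. The symbols $\Gamma,\Delta,Y,\mathbf S$ in a conclusion denote their unions.

| Rule | Premises | Conclusion |
|---|---|---|
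| ${\vdash}?_1$ | $X\vdash_{\mathbf S}dR,\Delta$ | $X\vdash_{\mathbf S\cup[R]}R,\Delta$ |
| $?{\vdash_1}$ | $\Gamma_A,A\vdash_{\mathbf S_A}Y_A$ for each $A\in dQ$ | $\Gamma,Q\vdash_{\mathbf S\cup[Q]}Y$ |
| ${\vdash}?_2$ | $\Gamma_0,Q\vdash_{\mathbf S_0}dR,\Delta_0$, and $(\ast)$ | $\Gamma,Q\vdash_{\mathbf S\cup[Q]}R,\Delta$ |
| $?{\vdash_2}$ | $\Gamma_A,A\vdash_{\mathbf S_A}R,\Delta_A$ for each $A\in dQ$, and $(\ast)$ | $\Gamma,Q\vdash_{\mathbf S\cup[Q]}R,\Delta$ |

Here $(\ast)$ consists of one premise $\Gamma'_B,B\vdash_{\mathbf S'_B}A_B,\Delta'_B$ for each $B\in dR$, where $A_B\in dQ$.

Commas denote union, so the principal formula of a rule may also be a side formula of a premise. This is how set-based sequents dispense with a contraction rule (cf. Millson, 2019, §2). Theorem 6 treats the alternative.

**Definition 3 (Derivations and proofs).** A *derivation* is a finite tree built from the axioms by the rules. It is a *proof* if none of its sequents is defeated, and a *paraproof* otherwise. Its *size* is its number of nodes, and its *height* is the number of nodes on a longest branch. A derivation or proof *with cut* may also use
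$$\frac{\Gamma\vdash_{\mathbf S}F,\Delta\qquad\Gamma',F\vdash_{\mathbf T}\Delta'}{\Gamma,\Gamma'\vdash_{\mathbf S\cup\mathbf T}\Delta,\Delta'}.$$
Cut is *admissible* if its conclusion is provable whenever that conclusion is undefeated and both premises are provable.

Derivations and proofs are cut-free unless we say otherwise. The reading on which an axiom may take any defeater set, including $\emptyset$, yields the same provable sequents as the empty assignment, because $\mathsf{DE}$ supplies the other instances.

Three facts follow by inspection of the definitions and rules.

**Fact 1 (Soundness).** Every sequent derivable with cut is valid.

**Fact 2 (Persistence).** In a derivation with cut, the defeater set of a sequent includes those of all sequents above it. In a cut-free derivation, a question that occurs in a sequent occurs on the same side of every sequent below it, and every d-wff is a subformula or negated subformula of the end-sequent. In a cut-free declarative derivation, a side that is empty in the end-sequent is empty throughout.

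**Fact 3 (Padding).** Let $\Gamma\vdash_{\mathbf S}\Delta$ be undefeated. If $\mathcal E(\Gamma')\subseteq\mathcal E(\Gamma)$ and $\mathbf T\subseteq\mathbf S$, then $\Gamma'\vdash_{\mathbf T}\Delta'$ is undefeated. Hence, if $\Gamma'\subseteq\Gamma$, $\Delta'\subseteq\Delta$ and $\mathbf T\subseteq\mathbf S$, any proof of $\Gamma'\vdash_{\mathbf T}\Delta'$ can be *padded* by structural rules to a proof of $\Gamma\vdash_{\mathbf S}\Delta$.

Derivability already depends on $\mathbf S$. Call an atom $p$, and its two literals, *available* if $\mathcal S_p\subseteq\mathbf S$. Let $A^{\mathbf S}$ be the negation normal form of $A$ with every unavailable literal replaced by the truth value $\bot$. Put $Y^{\mathbf S}=\bigvee_{A\in Y}A^{\mathbf S}$. By monotonicity, $A^{\mathbf S}\vDash A$.

**Lemma 1 (Derivability).** *In $\mathsf{SC}^{\mathbf S}$ the following are equivalent: (i) $X\vdash_{\mathbf S}Y$ is derivable; (ii) it is derivable with cut; (iii) $X\vDash Y^{\mathbf S}$. If they hold and the sequent has order $n$, it has a derivation of size $2^{O(n)}$.*

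*Proof.* Clearly (i) implies (ii). Given (ii), we show by induction that $X'\vDash Y'^{\mathbf S}$ for each sequent $X'\vdash_{\mathbf T}Y'$ of the derivation. By Fact 2, every axiom other than $ax_4$ concerns an available atom, so the claim holds at the axioms. The structural rules preserve it. So do the logical rules, because
$$\alpha^{\mathbf S}=\alpha_1^{\mathbf S}\wedge\alpha_2^{\mathbf S},\qquad \beta^{\mathbf S}=\beta_1^{\mathbf S}\vee\beta_2^{\mathbf S},\qquad(\neg\neg A)^{\mathbf S}=A^{\mathbf S}.$$
Cut preserves it because $F^{\mathbf S}\vDash F$.

Given (iii), apply the logical rules backwards. Always choose a longest nonliteral formula, drop it, and copy the other formulas and $\mathbf S$ into each premise. Condition (iii) is preserved. No formula is principal twice on the same side of a branch, so branches have length $O(n)$. Each leaf consists of literals, and its antecedent entails the disjunction of the available literals in its succedent. It therefore follows from an axiom by $O(n)$ structural steps. ∎

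A derivation whose end-sequent has no defeaters is a proof. We shall use two consequences without further comment. If $X$ is unsatisfiable, then $X\vdash_\emptyset$ is provable. Under the empty assignment, every valid $X\vdash_\emptyset Y$ is provable.

## 3. Two Methods of Repair

### 3.1. Repair by cut

Defeat needs both an informative antecedent and a defeater. A cut can put these in different branches.

**Theorem 1.** *Under any assignment, a sequent is provable with cut in $\mathsf{SC}^{\mathbf S}$ iff it is derivable and undefeated. If it is, and has order $n$, then it has a proof of size $2^{O(n)}$ with at most one cut. Provability with cut in $\mathsf{SC}^{\mathbf S}$ is DP-complete.*

Here DP is the class of intersections of an NP language with a coNP language.

*Proof.* Necessity follows from Lemma 1. Conversely, let $X\vdash_{\mathbf S}Y$ be derivable and undefeated. If no available atom occurs in $Y$, then $X$ is unsatisfiable. Hence $\mathbf S=\emptyset$, and the derivation from Lemma 1 is a proof.

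Otherwise let $t$ be an available atom of $Y$. Let $C$ be $\neg Y^{\mathbf S}$, with $\bot$ written as $t\wedge\neg t$. This formula has $O(n)$ distinct subformulas. All its atoms are available, so $C^{\mathbf S}$ is equivalent to $C$. Lemma 1 therefore gives derivations of size $2^{O(n)}$ for both premises of
$$\frac{\vdash_{\mathbf S}C,Y\qquad X,C\vdash_\emptyset}{X\vdash_{\mathbf S}Y}.$$
All antecedents in the left derivation are empty, so it is a proof by Fact 3. All defeater sets in the right derivation are empty, so it is a proof too.

The condition $X\vDash Y^{\mathbf S}$ is in coNP, and being undefeated is in NP. For hardness, it is DP-complete to decide whether $A$ is satisfiable and $A'$ unsatisfiable (Papadimitriou & Yannakakis, 1984). Fix distinct atoms $p,q$. Rename atoms so that $A$ and $A'$ share none with each other, with $\{p,q\}$, or with $\mathcal S_p$. The sequent
$$A,\ A'\vee p\vdash_{\mathcal S_p\cup\{\{q\}\}}p$$
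is undefeated iff $A$ is satisfiable. In that case it is derivable iff $A'$ is unsatisfiable. ∎

**Theorem 2.** *Assume the empty assignment, and let $[Q]\subseteq\mathbf S$ for every question $Q$ in $\Gamma\cup\Delta$. Then $\Gamma\vdash_{\mathbf S}\Delta$ is provable with cut iff it is valid and undefeated. If it is, and has order $n$, then it has a proof of size $2^{O(n)}$ with at most one cut for each question in $\Gamma$.*

*Proof.* Necessity follows from Fact 1. Conversely, let $Y$ result from $\Delta$ by replacing each question by its answers. Prove $\mathcal E(\Gamma)\vdash_\emptyset Y$. Then introduce the questions of $\Delta$ by ${\vdash}?_1$, keeping as side formulas any answers still needed.

For each $Q\in\Gamma$, prove $A\vdash_\emptyset\bigvee dQ$ for all $A\in dQ$, and infer $Q\vdash_{[Q]}\bigvee dQ$ by $?{\vdash_1}$. Cut against these sequents to remove the members of $\mathcal E(\Gamma)\setminus\Gamma$, and pad.

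Every sequent used either has no defeaters or is undefeated by Fact 3. The size bound comes from Lemma 1. ∎

### 3.2. Repair for clauses

Sometimes no cut is needed. The following argument adapts semantic resolution (Slagle, 1967) and hyper tableaux (Baumgartner, Furbach & Niemelä, 1996). A *clause* is a disjunction of literals.

**Theorem 3.** *Under any assignment, let $X$ be a set of clauses and let $X\vdash_{\mathbf S}Y$ be derivable. If a single model of $X$ falsifies every formula in $\bigcup\mathbf S$, then the sequent is provable without cut.*

*Proof.* Let $v$ be such a model. A sequent is undefeated if $v$ satisfies its antecedent and its defeaters lie in $\mathbf S$. By applying the right rules and $\mathsf{RW}$ backwards, we may therefore assume that $Y$ consists of available literals and that $X\vDash\bigvee Y$. If $Y$ contains a complementary pair, pad an axiom. Suppose it does not.

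Let $H$ range over sets of literals that are true under $v$ and whose atoms occur in $X$ but not in $Y$. We show by downward induction on the size of $H$ that $X,H\vdash_{\mathbf S}Y$ is provable.

Let the valuation $u$ falsify $Y$, satisfy $H$, and disagree with $v$ on all other atoms. Some $C\in X$ is false under $u$. Each literal of $C$ is of one of three types:

- (a) it belongs to $Y$;
- (b) its complement belongs to $H$;
- (c) it is true under $v$, and its atom occurs in neither $Y$ nor $H$.

Associate a sequent with each subdisjunction $C'$ of $C$. If $C'$ contains a literal of type (c), take $X,H,C'\vdash_{\mathbf S}Y$, which $v$ shows to be undefeated. Otherwise take $H,C'\vdash_{\mathbf T}Y$, where $\mathbf T$ is the union of the sets $\mathcal S_p$ for the atoms $p$ of the type (a) literals in $C'$.

This second sequent is also undefeated. Given $Z\in\mathcal S_p$, adjust $v$ at $p$ so that the relevant literal is true. The result satisfies $H$ and $C'$. It still falsifies $Z$, since $p$ does not occur in $Z$.

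All the associated sequents are provable, by induction on $C'$. For a literal of type (a) or (b), pad an axiom. For type (c), use the outer induction hypothesis. For a disjunction, use $\beta{\vdash}$. Taking $C'=C$ and padding completes the outer step. The theorem is the case $H=\emptyset$. ∎

## 4. Computations as Sequents

### 4.1. Programs

We describe alternating computations in a format familiar from nondeterministic planning, where the hardness in Lemma 2(a) is well known (Littman, 1997; Rintanen, 2004).

**Definition 4 (Programs).** A *program* $M$ has finitely many *registers*, with pairwise disjoint finite sets of *values*. A *state* is a set containing exactly one value of each register. A *partial state* is a nonempty subset of a state.

The program has an initial state $c_0$ and a nonempty finite set of *instructions*. Each instruction $\rho$ has a partial state $P_\rho$ as its precondition, and is *enabled* at $c$ if $P_\rho\subseteq c$. It is either *final* or *branching*. A branching instruction has two *effects* $E^1_\rho,E^2_\rho$, which are possibly equal partial states on the same registers. We write $c[E]$ for the result of overwriting $c$ with $E$.

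A *winning tree* for $c$ is a finite tree of states with root $c$, in which each node is assigned an instruction enabled there. A node with a final instruction is a leaf. A node $c'$ with a branching instruction $\rho$ has the two children $c'[E^1_\rho]$ and $c'[E^2_\rho]$. The program *accepts* if $c_0$ has a winning tree.

**Lemma 2 (Hard programs).**

*(a) Acceptance is EXPTIME-hard.*

*(b) It is PSPACE-hard for programs in which no instruction can be used twice on a branch.*

*(c) For each $k\ge1$ there is an accepting program with $O(k)$ values and instructions, and with preconditions and effects of size at most three, whose winning tree for $c_0$ is unique and has height at least $2^k$ and size at least $2^{2^k}$.*

*Proof.* Alternating polynomial space equals EXPTIME, and alternating polynomial time equals PSPACE (Chandra, Kozen & Stockmeyer, 1981). Take a one-tape alternating machine with a polynomial space bound and binary universal branching. Use one register for each tape cell and one for the pair of control state and head position.

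Preconditions specify this pair and the scanned symbol. A universal move gives a branching instruction. Each existential move gives a branching instruction with equal effects. Accepting control states give final instructions. This proves (a). For (b), start from a polynomial-time machine and add the number of elapsed steps to the control register.

For (c), use bits $b_1,\dots,b_k$, initially 0, a pointer in $\{1,\dots,k+1\}$, initially 1, and a two-valued coin. Suppose the pointer is $i\le k$. If $b_i=0$, set $b_i$ to 1 and the pointer to 1. If $b_i=1$, set $b_i$ to 0 and the pointer to $i+1$. The two effects of each such instruction differ only in how they set the coin. A final instruction is enabled when the pointer is $k+1$.

Exactly one instruction is enabled at each state. Every branch increments a binary counter $2^k$ times before it ends. ∎

### 4.2. Frames

One encoding will serve for both sources of defeat. It has five parameters: a d-wff $W$, a set $\Pi$ of questions, a goal $G$, a defeater set $\mathbf S_0$, and a literal $q$.

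**Definition 5 (Frames).** Under a nonempty assignment, a *declarative frame* is given by an atom $p$ with $\mathcal S_p\ne\emptyset$ and a literal $q\in\bigcup\mathcal S_p$. We put
$$W=G=p,\qquad\Pi=\emptyset,\qquad\mathbf S_0=\mathcal S_p.$$

Under the empty assignment, the *erotetic frame* is given by distinct atoms $p,q,r$. Let
$$B_0=r\wedge\neg q,\qquad Q_0={?}\{p,q\},\qquad R_0={?}\{B_0,q\}.$$
Writing $p\leftrightarrow r$ for $(\neg p\vee r)\wedge(\neg r\vee p)$, we put
$$W=(r\vee q)\vee(p\leftrightarrow r),\qquad\Pi=\{Q_0\},\qquad G=R_0,\qquad\mathbf S_0=[Q_0]\cup[R_0].$$

In either frame, a sequent is *framed* if it has the form $X,\Pi'\vdash_{\mathbf T}\Delta$ with $\Pi'\subseteq\Pi$ and $\Delta\subseteq\{G\}$. The set $\mathbf T$ is arbitrary. We call $X$ the *base* of the sequent.

In both frames $W\wedge q$ is satisfiable.

**Lemma 3 ($W$ suffices).** *The sequent $W,\Pi\vdash_{\mathbf S_0}G$ is provable.*

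*Proof.* In a declarative frame it is an undefeated axiom. In the erotetic frame we use four inferences.

1. From $r\vee q\vdash_\emptyset B_0,q$, infer $r\vee q\vdash_{[R_0]}R_0$ by ${\vdash}?_1$.
2. From $p\leftrightarrow r,p\vdash_\emptyset B_0,q$ and $q\vdash_\emptyset q$, infer $p\leftrightarrow r,Q_0\vdash_{[Q_0]}B_0,q$ by $?{\vdash_1}$.
3. From (2), $p\leftrightarrow r,B_0\vdash_\emptyset p$ and $q\vdash_\emptyset q$, infer $p\leftrightarrow r,Q_0\vdash_{[Q_0]}R_0$ by ${\vdash}?_2$.
4. From (1) and (3), infer $W,Q_0\vdash_{\mathbf S_0}R_0$ by $\beta{\vdash}$.

The premises without defeaters are valid, hence provable. Consider the valuation that makes only $q$ true and the one that makes only $p,r$ true. Both satisfy $r\vee q$, $p\leftrightarrow r$ and $p\vee q$. The first falsifies $p$ and $B_0$, and the second falsifies $q$. So none of the four conclusions is defeated. ∎

**Lemma 4 (Cases that entail $q$).** *If a provable framed sequent has a satisfiable base, then the base has a model in which $q$ is false.*

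*Proof.* Suppose the base entails $q$. Since the sequent is undefeated, none of its defeaters contains $q$. By Fact 2, the same holds throughout the proof. In a declarative frame, the axiom $p\vdash_{\mathcal S_p}p$ is therefore never used. In the erotetic frame no question rule is used, since $\{q\}\in[Q_0]\cap[R_0]$.

In either case all succedents are included in $\{G\}$, all axioms are instances of $ax_4$, and all inferences are structural or declarative left inferences. By induction, every base in the proof is unsatisfiable. ∎

The next lemma prevents a proof from disposing of the questions before it has worked through the program.

**Lemma 5 (No premature questions).** *In the erotetic frame, let each member of $X$ be built by $\wedge$ and $\vee$ from $W$ and from formulas containing neither $p$ nor $r$. Then no proof of a framed sequent with base $X$ ends with a question rule.*

*Proof.* Suppose one does. Its conclusion has the defeater $\{q\}$, so $X$ has a model in which $q$ is false. Obtain $v_0$ from this model by making $p,r$ false, and $v_1$ by making $p$ false and $r$ true. Both satisfy $W$. Since $p$ and $r$ occur in $X$ only within positive occurrences of $W$, both satisfy $X$.

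If the rule is ${\vdash}?_1$, the antecedent is just $X$. Fact 1 gives $X\vDash B_0\vee q$, which $v_0$ refutes.

If the rule is $?{\vdash_1}$, the succedent is declarative, hence empty. By Fact 1, $X\cup\{p\vee q\}$ is unsatisfiable, so the conclusion is defeated.

If the rule is ${\vdash}?_2$ or $?{\vdash_2}$, it has a premise $\Gamma,B_0\vdash_{\mathbf T}A,\Delta$ with $\Gamma\subseteq X\cup\{Q_0\}$, $A\in\{p,q\}$ and $\Delta\subseteq\{R_0\}$. Consider the proof of this premise, using Fact 2. An application of ${\vdash}?_1$ would put $\{B_0\}$ in $\mathbf T$ and so defeat the premise. An application of any other question rule would put $Q_0$ in $\Gamma$ and $\{p\}$ in $\mathbf T$. This too would defeat the premise, since $B_0,p\vee q\vDash p$.

Thus that proof uses no question rule. Erasing its questions leaves a declarative derivation, so $X,B_0\vDash A$ by Fact 1. But $v_1$ refutes this. ∎

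### 4.3. The encoding

Fix a frame and a program $M$. Regard the instructions as the values of one extra register, which is not counted as part of a state. All atoms introduced below are distinct from one another and from those of the frame.

Give a register with $m$ values $\max(1,\lceil\log_2m\rceil)$ atoms of its own. Let $\sigma_a$ be the left-nested conjunction of literals giving the binary code of the value $a$. A set of such codes is satisfiable iff it does not contain the codes of two different values of one register. The codes for a register have $O(m)$ distinct subformulas altogether.

Take also an atom $x_a$ for each value $a$, including instructions, and two atoms $e,z$. A *sealed formula* is one of the form
$$\langle A;A'\rangle=\bigl(W\wedge(\neg e\wedge A)\bigr)\vee\bigl((q\wedge e)\wedge A'\bigr).$$
By Lemma 4, a sealed formula in a framed sequent can be split only when its right disjunct contradicts the rest of the base. The parts $A'$ thus determine which tests succeed. The parts $A$ determine which formulas can be held together without defeat.

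**Definition 6 (The sequent $\Sigma_M$).** For each value or instruction $a$, and each instruction $\rho$, put
$$V_a=\langle\sigma_a;x_a\rangle,\qquad L_\rho=\Bigl\langle\sigma_\rho;\ \neg\bigwedge_{a\in P_\rho}x_a\Bigr\rangle .$$
For final $\rho$, put $O_\rho=L_\rho$. For branching $\rho$, put
$$N^j_\rho=V_\rho\wedge\bigwedge_{a\in E^j_\rho}V_a,\qquad N_\rho=N^1_\rho\vee N^2_\rho,\qquad O_\rho=L_\rho\vee N_\rho .$$
Finally, put
$$U_\rho=\bigl(W\wedge(\sigma_\rho\vee q)\bigr)\vee O_\rho,\qquad I_\rho=W\vee U_\rho,$$
$$J^+=W\vee(q\wedge z),\qquad J^-=W\vee(q\wedge\neg z).$$
Write $V(c)=\{V_a:a\in c\}$. Let $X_M$ consist of $V(c_0)$, all the $I_\rho$, and $J^+,J^-$. Then $\Sigma_M$ is the sequent $X_M,\Pi\vdash_{\mathbf S_0}G$.

The set $V(c)$ represents a state. The formula $L_\rho$ tests a precondition, and $N_\rho$ supplies the effects. Old values must be discarded, because two values of one register jointly entail $q$. Passing through $U_\rho$ forces a proof to discard whatever remains of other instructions. The switches in pebble-game reductions serve a similar purpose (Kolaitis & Panttaja, 2003; Berkholz, 2012). The formulas $J^\pm$ provide a short derivation that is not a proof.

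## 5. Main Results

We first show that $\Sigma_M$ is provable exactly when $M$ accepts.

Say that $X$ *fits* the pair $(c,\rho)$ if every member of $X$ follows from $W$, $\neg e$ and the $\sigma_a$ with $a\in c\cup\{\rho\}$. Say that $X$ *fits* if it fits some pair. In that case $X,\Pi\vdash_{\mathbf S_0}G$ is undefeated. Indeed, for each $Z\in\mathbf S_0$, Lemma 3 gives a model of $W$ and $\mathcal E(\Pi)$ that falsifies $Z$, and the new atoms can be set as required.

**Lemma 6 (Short paraproofs).** *The sequent $\Sigma_M$ is undefeated. It has a paraproof with exactly one defeated sequent, and a proof with at most one cut. Both have size linear in the number of members of $X_M$, and both are computable from $M$ in polynomial time.*

*Proof.* The set $X_M$ fits $(c_0,\rho)$ for any $\rho$. Take a proof of $q\wedge z,\,q\wedge\neg z\vdash_\emptyset$. Two applications of $\beta{\vdash}$, each using Lemma 3, give
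$$q\wedge z,\,J^-,\Pi\vdash_{\mathbf S_0}G\qquad\text{and then}\qquad J^+,J^-,\Pi\vdash_{\mathbf S_0}G .$$
Only the first is defeated. The second does not depend on $M$, and it has a proof with at most one cut by Theorem 1 or 2. Extend both trees to $\Sigma_M$ by $\mathsf{LW}$. ∎

**Lemma 7 (From winning trees to proofs).** *If $M$ accepts, then $\Sigma_M$ is provable.*

*Proof.* Call $X$ *good* if $X,\Pi\vdash_{\mathbf S_0}G$ is provable. Padding, $\alpha{\vdash}$ and $\beta{\vdash}$ give, respectively:

- (G1) A superset of a good set is good if it fits.
- (G2) If $X\cup\{A,A'\}$ is good, so is $X\cup\{A\wedge A'\}$.
- (G3) If $X\cup\{A\}$ is good and $X'\cup\{A'\}$ is good or unsatisfiable, then $X\cup X'\cup\{A\vee A'\}$ is good if it fits.

By Lemma 3, $\{W\}$ is good. Hence so is any set $\{W\wedge A\}$ that fits.

We show, by induction on a winning tree for $c$, that $V(c)$ together with the $I_\tau$ for the instructions $\tau$ used in the tree is good. Let $\rho$ be the instruction at the root. Let $\mathcal I$ be the set of $I_\tau$ for the instructions used at the other nodes.

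Since $P_\rho\subseteq c$, the right disjunct of $L_\rho$ is inconsistent with $V(c)$: it makes $e$ true, and then each $V_a$ implies $x_a$. Its left disjunct forms a good set, and $V(c)\cup\{L_\rho\}$ fits $(c,\rho)$. By (G3),
$$V(c)\cup\{L_\rho\}\ \text{ is good.}\tag{1}$$

Suppose that $\rho$ is branching. Let $c^-$ consist of the values of $c$ in the registers that $\rho$ does not write, so that $c[E^j_\rho]=c^-\cup E^j_\rho$. The set $\mathcal I\cup V(c[E^j_\rho])\cup\{V_\rho\}$ fits $(c[E^j_\rho],\rho)$, so it is good by the induction hypothesis and (G1). By (G2), $\mathcal I\cup V(c^-)\cup\{N^j_\rho\}$ is good for $j=1,2$. By (G3),
$$\mathcal I\cup V(c^-)\cup\{N_\rho\}\ \text{ is good,}\tag{2}$$
since it fits $(c[E^1_\rho],\rho)$.

The set $\mathcal I\cup V(c)\cup\{D\}$ fits $(c,\rho)$ when $D$ is $O_\rho$, $U_\rho$ or $I_\rho$. For $D=O_\rho$ it is good by (1) if $\rho$ is final, and by (1), (2) and (G3) otherwise. Two more uses of (G3) show that it is good for $D=U_\rho$ and then for $D=I_\rho$. This completes the induction. By (G1), $X_M$ is good. ∎

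For the converse we must allow for proofs that split formulas out of turn, or keep partly used formulas for later.

**Definition 7 (Faithful sets).** For a state $c$ and an instruction $\rho$, let $K(c,\rho)$ consist of:

1. all the $I_\tau$, and $J^+,J^-$;
2. all conjunctions of one or more formulas $V_a$ with $a\in c\cup\{\rho\}$;
3. $U_\rho$, and also $O_\rho$ if $\rho$ is branching;
4. $L_\rho$, if $\rho$ is not enabled at $c$;
5. $N_\rho$, if $\rho$ is branching and either $\rho$ is enabled at $c$ or $E^j_\rho\subseteq c$ for some $j$.

A finite set is *faithful to $c$* if it is included in some $K(c,\rho)$.

**Lemma 8 (From proofs to winning trees).** *Let $\pi$ be a proof of a framed sequent whose base is faithful to $c$. Then $c$ has a winning tree whose size and height do not exceed those of $\pi$.*

*Proof.* Let the base be $X\subseteq K(c,\rho)$. We make two observations.

First, define a valuation $u$ that makes $W,q,e$ true. If $\rho$ is enabled at $c$, it makes every $x_a$ true. Otherwise it makes $x_a$ true just when $a\in c\cup\{\rho\}$. The value of $z$ may be chosen freely. Under $u$, a formula $\langle A;A'\rangle$ has the value of $A'$. Checking Definition 7, we find that $u$ satisfies $K(c,\rho)$ and every $U_\tau$. If $\rho$ is branching and enabled, $u$ also satisfies both $N^j_\rho$.

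Second, in valuations that make $q$ false, $V_a$ implies $\sigma_a$, and each of $L_\tau,N_\tau,O_\tau,U_\tau$ implies $\sigma_\tau$.

We now use induction on $\pi$. The end-sequent is not an axiom, since $X$ contains no literal and the succedent is included in $\{G\}$. The last rule is not a declarative right rule, since $G$ is an atom or a question. It is not a question rule: a declarative frame has no questions, and Lemma 5 covers the erotetic frame. If it is structural, apply the induction hypothesis to its premise.

It remains to consider a left rule with principal formula $D\in X$. Each premise is framed. Its base consists of its active formulas and a subset of $X$, which may contain $D$.

*Case 1: $D$ is a conjunction of two or more $V_a$.* The base of the premise is included in $K(c,\rho)$, and the induction hypothesis applies.

*Case 2: $D$ is $V_a$, $L_\rho$, $J^+$ or $J^-$.* The right disjunct of $D$ entails $q$. With a suitable value for $z$, it is true under $u$. The base of the right premise is then satisfiable and entails $q$, contrary to Lemma 4. So this case does not occur.

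*Case 3: $D=I_\tau$.* The base $X'$ of the right premise contains $U_\tau$ and is satisfied by $u$. By Lemma 4 it has a model with $q$ false, and this model satisfies $\sigma_\tau$. If $\tau\ne\rho$, the model falsifies $\sigma_\rho$. Then $X'$ contains no formula from clauses 3–5 for $\rho$, and no formula from clause 2 with $V_\rho$ as a conjunct. Whether or not $\tau=\rho$, we have $X'\subseteq K(c,\tau)$, and the induction hypothesis applies.

*Case 4: $D=U_\rho$.* If $\rho$ is final and enabled at $c$, there is a one-node winning tree. Otherwise $O_\rho\in K(c,\rho)$ by clause 3 or 4, and we apply the induction hypothesis to the right premise.

*Case 5: $D=O_\rho$ with $\rho$ branching.* If $\rho$ is enabled at $c$, then $N_\rho\in K(c,\rho)$ and we use the right premise. Otherwise $L_\rho\in K(c,\rho)$ and we use the left.

*Case 6: $D=N_\rho$.* If $E^j_\rho\subseteq c$ for some $j$, then $N^j_\rho\in K(c,\rho)$ by clause 2, and we use the $j$th premise.

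Otherwise $\rho$ is enabled at $c$. For $j=1,2$, put $c_j=c[E^j_\rho]$ and let $X_j$ be the base of the $j$th premise. Since $u$ satisfies $X_j$, Lemma 4 gives a model of $X_j$ with $q$ false. This model satisfies $\sigma_b$ for every $b\in E^j_\rho$. It also satisfies $\sigma_a$ whenever $V_a$ is a conjunct of a member of $X_j$ falling under clause 2. So no such $a$ conflicts with $E^j_\rho$, and each lies in $c_j\cup\{\rho\}$.

Moreover, $L_\rho\notin X_j$ because $\rho$ is enabled at $c$, and $N_\rho\in K(c_j,\rho)$ because $E^j_\rho\subseteq c_j$. Clauses 1 and 3 do not depend on the state. Hence $X_j\subseteq K(c_j,\rho)$. The induction hypothesis gives winning trees for $c_1$ and $c_2$, bounded in size and height by the two subproofs. Join them at a root $c$ with instruction $\rho$. ∎

**Theorem 4.** *Provability in $\mathsf{SC}^?$ is in EXPTIME. It is EXPTIME-complete for each of the following classes, in which only $X$ varies.*

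*(a) Under a nonempty assignment, for any fixed atom $p$ with $\mathcal S_p\neq\emptyset$, the sequents $X\vdash_{\mathcal S_p}p$.*

*(b) Under the empty assignment, the sequents $X,Q_0\vdash_{[Q_0]\cup[R_0]}R_0$.*

*Hardness persists if the sequent is supplied with a paraproof containing exactly one defeated sequent and a proof containing at most one cut. It also persists if we ask whether the sequent is provable with some defeater set in place of the given one.*

*Proof.* Let the input have order $n$. By Fact 2, its proofs use only sequents whose two sides are drawn from a set of at most $2n$ formulas and whose defeaters are among its own. There are at most $2^{5n}$ such sequents. An inference among them has at most $2n$ premises, so there are $2^{O(n^2)}$ inferences. Use truth tables to discard the defeated sequents, and close the remaining axioms under the remaining inferences. This takes exponential time.

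For hardness, use the corresponding frame. The sequent $\Sigma_M$ is computable in polynomial time. If $M$ accepts, it is provable by Lemma 7. If it is provable with any defeater set, then $M$ accepts by Lemma 8, since $X_M$ is faithful to $c_0$. Now apply Lemmas 2(a) and 6. ∎

**Corollary 1.** *For $\mathsf{SC}^{\mathbf S}$, the following are equivalent:*

*(i) the assignment is empty;*

*(ii) every derivable undefeated sequent is provable;*

*(iii) cut is admissible.*

*For $\mathsf{SC}^?$, under every assignment, (ii) and (iii) fail and provability is EXPTIME-complete.*

*Proof.* Under the empty assignment, a valid undefeated declarative sequent can be proved without defeaters and then padded. With Fact 1, this gives (ii) and (iii).

In either frame, take a program that does not accept. Then $\Sigma_M$ is unprovable by Lemma 8. By Lemma 6 it is derivable, undefeated, and provable with one cut. So (ii) and (iii) fail. Every assignment admits one of the two frames, and the complexity claim follows from Theorem 4. ∎

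**Theorem 5.** *Every provable sequent of order $n$ has a proof of height at most $2^{5n}$ and size $2^{2^{O(n)}}$. Conversely, each class in Theorem 4 contains, for every $k\geq1$, a provable sequent of order $O(k)$ such that:*

*(i) it has a paraproof of size $O(k)$ with exactly one defeated sequent;*

*(ii) it has a proof of size $O(k)$ with at most one cut;*

*(iii) all its cut-free proofs have height at least $2^k$ and size at least $2^{2^k}$.*

*Proof.* A smallest proof repeats no sequent on a branch. By the counts in Theorem 4, its height is at most $2^{5n}$ and its size is at most $(2n)^{2^{5n}}$.

For the converse, take $\Sigma_M$ for the program of Lemma 2(c). The codes contribute $O(k)$ distinct subformulas, and each value or instruction contributes a bounded number more. So the order is $O(k)$. Lemma 7 gives provability, Lemma 6 gives (i) and (ii), and Lemma 8 gives (iii). ∎

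Finally, we remove implicit contraction. Call a proof *strict* if, in each nonstructural inference, the principal formula is not a side formula on the same side of any premise. The principal formula of ${\vdash}?_i$ is $R$, and that of $?{\vdash_i}$ is $Q$.

**Theorem 6.** *Strict provability in $\mathsf{SC}^?$ is in PSPACE, and it is PSPACE-complete for each class in Theorem 4.*

*Proof.* Weigh a d-wff by counting 1 for each occurrence of an atom or negation and 2 for each binary connective. Let $\ell$ be the total weight of the answers in the end-sequent, and give each question weight $2\ell+1$. Weigh a sequent by adding the weights of its two sides and the number of its defeaters.

Apart from structural steps that change nothing, every strict inference has premises lighter than its conclusion. Proofs may therefore be taken to have polynomial height. Depth-first search, including the tests for defeat, then uses polynomial space.

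For hardness, use the programs of Lemma 2(b). The proofs from Lemmas 1 and 3 are strict. In Lemma 7, a principal formula is retained only when $I_\rho\in\mathcal I$, that is, when $\rho$ is used twice on a branch. So an accepting program of this kind yields a strict proof. Lemma 8 gives the converse. ∎

## 6. Example

An agent wants to establish that a pump is running, $p$. Its entitlement to this belief is defeated if the sensor is faulty, $q$, so $\mathcal S_p=\{\{q\}\}$. Let $z$ say that the fault is electrical. One technician reports that either the pump is running or the sensor has an electrical fault. Another reports that either the pump is running or the sensor has a non-electrical fault:
$$J^+=p\vee(q\wedge z),\qquad J^-=p\vee(q\wedge\neg z).$$
The reports entail $p$ and do not entail $q$. The agent reasons by cases:
$$\dfrac{p\vdash_{\mathcal S_p}p\qquad\dfrac{p\vdash_{\mathcal S_p}p\qquad q\wedge z,\ q\wedge\neg z\vdash_\emptyset}{q\wedge z,\ J^-\vdash_{\mathcal S_p}p}}{J^+,\ J^-\vdash_{\mathcal S_p}p}.$$
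The middle sequent is defeated, since the agent there relies on the axiom for $p$ while supposing that the sensor is faulty.

No rearrangement helps. The lowest logical inference of a proof would have to split one of the reports. Its right premise would have a satisfiable antecedent entailing $q$, contrary to Lemma 4.

The agent has two remedies. With cut, it can first refute $\neg p$ and only then invoke a defeasible axiom:
$$\frac{\vdash_{\mathcal S_p}\neg p,\,p\qquad J^+,J^-,\neg p\vdash_\emptyset}{J^+,J^-\vdash_{\mathcal S_p}p}.$$
Alternatively, it can store the reports as the equivalent clauses $p\vee q$, $p\vee z$ and $p\vee\neg z$. Theorem 3 then gives a cut-free proof. So cut-free provability depends on how the agent's information is written down.

Lemma 3 illustrates what case reasoning does to questions. In the case $r\vee q$, the question $R_0$ is evoked. In the case $p\leftrightarrow r$, it is implied by $Q_0$. The calculus joins these cases to prove $W,Q_0\vdash_{\mathbf S_0}R_0$. But regular erotetic implication requires each answer to $R_0$, together with $W$, to entail some answer to $Q_0$. The valuation that makes only $r$ true satisfies $W$ and $B_0$ and falsifies both $p$ and $q$. Under the empty assignment, this is a counterexample to the soundness half of Theorem 2 of Millson (2020).

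## 7. Conclusion

Checking every line of a proof for defeat lets a fixed list of defeaters control which formulas can be held together. That is enough to simulate alternating polynomial space, even when the only defeaters are the answers to two binary questions. In particular, unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{EXPTIME}$, no polynomial-time procedure that consults classical entailment decides provability in $\mathsf{SC}^?$. Evocation and strong regular erotetic implication are decided by such procedures directly from their definitions.

For the design of zetetic agents, these results favor making cut a primitive rule. In the settings of Theorems 1 and 2, doing so repairs every paraproof of an undefeated sequent, puts provability in DP, and guarantees proofs of singly exponential size.

We leave two cases open. The first is the complexity of provability with cut when questions and axiom defeaters are both present. The second is the complexity of cut-free provability from clauses when each defeater is falsified by some model of the antecedent, but no single model falsifies them all.
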